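\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\noindent\textbf{Proof:} }{\hspace*{\fill}\rule{1.8mm}{2.5mm}\medskip}

\begin{document}

\title{\textbf{Doubly Exponential Solutions and Their Global Stability in Heavy Traffic for Supermarket Models with Markovian Arrival Processes and Phase-Type Service Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the supermarket model with $n$ first-come-first-served servers, a fixed number $d\geq2$ of choices, a Markovian arrival process (MAP) with descriptor $(nC,nD)$ and phase-type (PH) service times. For every load $\rho<1$, the mean-field equations have exactly one fixed point with finite mean, and we find its doubly exponential tail up to a factor $1+o(1)$. Our main result concerns heavy traffic. For every $d\geq2$ and every PH distribution there is a $\rho_0<1$ such that, for all $\rho\in(\rho_0,1)$, the fixed point attracts every initial state with finite mean and is globally exponentially stable in a weighted norm. At these loads, and for every such MAP, the stationary law of any fixed number of queues is within $O(1/n)$, in total variation, of the product law given by the fixed point. This proves the asymptotic independence conjecture of Bramson, Lu and Prabhakar for each PH distribution at all loads close enough to one, with no condition on the hazard rate.
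\end{abstract}

\section{Introduction}

In randomized load balancing, a dispatcher looks at a few servers and sends a job to the least busy of them. The supermarket model is the basic queueing description of this rule: each customer joins the shortest of $d\geq2$ queues sampled from $n$. For Poisson arrivals and exponential service times, Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit} showed that the limiting fraction of queues with at least $k$ customers is $\rho^{(d^k-1)/(d-1)}$. Luczak and McDiarmid \cite{LM07} proved that the stationary error of this approximation is essentially of order $1/n$.

For MAPs and PH service times, Li and Lui \cite[Theorem 1]{LL10} proposed a closed-form doubly exponential fixed point. That formula needs correction; see Remark \ref{rem}. Their later paper \cite{LL14} revises the equations, computes a fixed point by matrix-analytic methods and discusses the limits in $n$ and in time. We use no result of these two papers. For general service times, Aghajani and Ramanan \cite{AR19} established the mean-field limit over finite time intervals. Agarwal and Ramanan \cite{AR20} characterized its fixed points level by level, and proved existence, uniqueness for $d=2$ and a doubly exponential upper bound. They left convergence to the fixed point open. For light-tailed service times, Bramson, Lu and Prabhakar \cite{BLP13} showed that the tail of the fixed point is $\exp\{-d^{(1+o(1))k}\}$.

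The harder question is whether the fixed point describes the stationary system. Bramson, Lu and Prabhakar \cite{BLP10,BLP12} conjectured that, under Poisson arrivals, any fixed number of stationary queues become independent as $n\to\infty$, with the fixed point as their common law. For first-come-first-served (FCFS) queues they proved this when the service time has a decreasing hazard rate, and when the load is sufficiently small. Van Houdt \cite{VH} proved global attraction for a class of Coxian distributions with decreasing hazard rate. In both papers, the results for high loads rest on monotonicity and do not apply to Erlang service times, for example. Other regimes have also been studied. Liu, Gong and Ying \cite{LGY} treated Coxian distributions of order two with $d$ growing with $n$. Kalimulina \cite{Kal} treated $\rho=1-1/n$ with service environments that switch fast and independently of the queues.

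This paper makes three contributions. The first is a corrected and sharp form of the theorem of Li and Lui. For all $d\geq2$ and $\rho<1$ the fixed point with finite mean is unique, and, with the mean service time as the unit of time,
\[
\pi_k=(\eta/\rho)^{\frac1{d-1}}\,q^{d^k}\,(\nu+o(1)).
\]
Here $0<q<1$, $\eta$ is the decay rate of the service time and $\nu$ is a quasi-stationary distribution of its phase (Theorem \ref{T1}). The second, which is our main result, is that for every PH distribution and every $d\geq2$ the fixed point is globally stable at all loads above a threshold $\rho_0<1$ (Theorem \ref{T2}). The threshold depends on $d$ and on the PH representation. The third is that, at these loads, the conjecture of Bramson, Lu and Prabhakar holds with error $O(1/n)$, also under MAP arrivals (Theorem \ref{T3}).

The proof of stability does not use monotonicity. Above the first level, the difference of two solutions is transported by a Markov chain, so its $\ell^1$ norm can grow only at the first level. In heavy traffic the low levels behave like an overloaded $M/PH/1$ queue. There the positive and negative parts of a perturbation cancel, and only a fraction $1-1/d$ of it survives. The use of a Jacobian as a Markov generator goes back to Oseledets and Khmelev \cite{OK}, and is related to the coupling in \cite{LM06}. The two-sided exponential potential in Section 4 is adapted from Peres, Talwar and Wieder \cite{PTW}; see also \cite{Kal}. That exponential stability leads to errors of order $1/n$ is a principle of Ying \cite{Ying} and Gast \cite{Gast}.

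Section 2 describes the model and its differential vector equations. Section 3 constructs the fixed point. Section 4 gives two observations on heavy traffic, which are combined in Section 5 to prove exponential convergence. Section 6 treats the stationary system with $n$ servers, and Section 7 concludes.

\section{Supermarket Model Description}

In this section, we describe the model and set up its mean-field equations.

We write $e$ for a column vector of ones and $|v|$ for the $\ell^1$ norm of a vector $v$. Customers arrive as a MAP with descriptor $(nC,nD)$, where $C+D$ is irreducible with stationary vector $\gamma$; see Neuts \cite{Neu}. Each customer samples $d\geq2$ of the $n$ servers uniformly with replacement and joins a shortest sampled queue, with ties broken uniformly. Service is FCFS. The service times are i.i.d.\ and independent of the arrivals and the sampling. They have a PH representation $(\alpha,T)$ of order $m$, where $\alpha e=1$, $T^0=-Te$ and $T+T^0\alpha$ is irreducible. We choose the unit of time so that $\alpha(-T)^{-1}e=1$, and we assume that the load $\rho=\gamma De$ lies in $(0,1)$.

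For a sequence $V=(V_1,V_2,\ldots)$ of row vectors in $\mathbb R^m$, we call $V_k$ its $k$th level and put
\[
\|V\|_\theta=\sum_{k\geq1}e^{\theta k}|V_k|,\qquad \|V\|=\|V\|_0 .
\]
Let $\Omega$ be the convex set of sequences $S$ with $S_1\geq S_2\geq\cdots\geq0$, $S_1e\leq1$ and $\|S\|<\infty$. The $j$th entry of $S_k$ is the fraction of queues that have at least $k$ customers and service phase $j$. Thus $\|S\|$ is the mean queue length. We write $s_0=1$, $s_k=S_ke$, $x_k=S_k-S_{k+1}$ and
\[
\psi(u,v)=\sum_{j=0}^{d-1}u^jv^{d-1-j},\qquad a_k=\rho\,\psi(s_k,s_{k+1}).
\]
Note that $d\geq a_0\geq a_1\geq\cdots\geq0$.

A customer joins a queue of length $k$ with probability $s_k^d-s_{k+1}^d$, and all queues of that length are equally likely to be joined. Accordingly, put $g_1(S)=(1-s_1^d)\alpha$ and $g_k(S)=\psi(s_{k-1},s_k)x_{k-1}$ for $k\geq2$. The mean-field equations are
\begin{equation}\label{ode}
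S_k'=f_k(S):=\rho\,g_k(S)+S_kT+S_{k+1}T^0\alpha,\qquad k\geq1 .
\end{equation}
They are the PH form of the equations in \cite{AR19,VH}. Section 6 proves that they are the right equations under MAP arrivals as well.

Equations (\ref{ode}) are the forward equations of one \emph{tagged queue} whose arrival rate is $a_k(t)$ when its length is $k$. These rates are bounded and uniformly Lipschitz in $S$. Picard iteration on the rates therefore gives a unique solution in $\Omega$ for each $S(0)\in\Omega$, and $S(t)$ describes the law of the length $Q_t$ and the phase of the tagged queue.

We shall often use the expected workload. Let $r=(-T)^{-1}e$. Put $w=0$ for an empty queue, and $w(k,j)=k-1+r_j$ for length $k\geq1$ and phase $j$. Since $Tr=-e$ and $\alpha r=1$, service gives $w$ the drift $-1$ in every nonempty state, and an arrival increases $w$ by $1$ on average. The jumps of $w$, and its distance from the queue length, are at most $c_0=1+\max_jr_j$. Hence, for a queue of length $k$ with arrival rate $a\leq d$ and for $|\theta|\leq1$,
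\begin{equation}\label{drift}
\text{the drift of }e^{\theta w}\text{ is }\ e^{\theta w}\big[\theta(a-\one_{\{k\geq1\}})+O(\theta^2)\big].
\end{equation}

The constant in (\ref{drift}) and the constants $c_0,c_1,c_2$ depend only on $d$ and $(\alpha,T)$. The letter $c$ denotes a positive constant that may change from line to line and may depend on the other parameters, but never on $n$ or on the initial state. A statement about a solution holds \emph{eventually} if it holds for all $t\geq t_0$, where $t_0$ depends on $S(0)$ only through an upper bound on $\|S(0)\|$.

\section{Doubly Exponential Solution}

In this section, $\rho<1$ is arbitrary. A fixed point is a $\pi\in\Omega$ with $f(\pi)=0$. We write $p_0=1$, $p_k=\pi_ke$, $N_a=(aI-T)^{-1}\geq0$ and $N=N_0$.

\subsection{Existence and uniqueness}

Let $\pi$ be a fixed point. Summing $f_j(\pi)e=0$ over $j\geq k$ gives
\begin{equation}\label{flux}
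\pi_kT^0=\rho\,p_{k-1}^d .
\end{equation}
Substitution into (\ref{ode}) shows that $\pi_1=\rho\alpha N$ and $\pi_{k+1}=F_k(p_{k+1})$, where
\begin{equation}\label{rec}
F_k(v)=(a\pi_k+\rho v^d\alpha)N_a,\qquad a=\rho\,\psi(p_k,v).
\end{equation}

We show by induction that this recursion determines one sequence, and that along it $\pi_k$ has positive entries and $y_k:=-\pi_kT-\rho p_k^d\alpha$ is nonnegative and nonzero. For $k=1$, irreducibility gives $\pi_1>0$, and $y_1=\rho(1-\rho^d)\alpha$. Suppose that the claim holds at level $k$, and let $0\leq v\leq p_k$. Then
\begin{equation}\label{gap}
\pi_k-F_k(v)=\big(y_k+\rho(p_k^d-v^d)\alpha\big)N_a\geq0 .
\end{equation}
Using $aN_ae=e-N_aT^0$ and $a(p_k-v)=\rho(p_k^d-v^d)$, we obtain
\[
a\big(v-F_k(v)e\big)=y_k(e-N_aT^0)-\rho(p_k^d-v^d)\,\alpha N_aT^0 .
\]
The entries of $N_aT^0$ are Laplace transforms of residual service times. They lie in $(0,1)$ and decrease strictly in $a$, while $a>0$ increases strictly in $v$. So the right side increases strictly in $v$. It is positive at $v=p_k$, and the left side is negative at $v=0$. Hence $v=F_k(v)e$ has exactly one root $p_{k+1}$ in $[0,p_k]$, and $0<p_{k+1}<p_k$. The vector $\pi_{k+1}=F_k(p_{k+1})$ is positive. By (\ref{rec}) and (\ref{gap}),
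\[
y_{k+1}=a_k(\pi_k-\pi_{k+1})
\]
is nonnegative and nonzero, which completes the induction.

Multiplying the last identity by $e$ gives (\ref{flux}) at level $k+1$, so the sequence satisfies $f(\pi)=0$. It decreases to a limit $\pi_\infty$, and $y_k\to0$. Thus $\pi_\infty=\rho p_\infty^d\alpha N$ and $p_\infty=\rho p_\infty^d$, which forces $p_\infty=0$. Finally, $a_k\leq dp_k^{d-1}$ and $N_a\leq N$ give
\begin{equation}\label{crude}
p_{k+1}\leq c\,p_k^d .
\end{equation}
So $p_k$ tends to zero faster than any geometric sequence, and $\|\pi\|_\theta<\infty$ for all $\theta$.

\subsection{The tail}

Let $\nu_k=\pi_k/p_k$. The diagonal entries of $N_a$ are bounded away from zero for $a\leq d$. Hence (\ref{rec}) and (\ref{crude}) give $\nu_{k+1}\geq\nu_k/c$, and all entries of $\nu_k$ are at least $c^{-k}$. It follows that, entrywise,
\[
\rho p_{k+1}^d\alpha\leq c^k(p_{k+1}/p_k)^d\,a_k\pi_k .
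\]
Also, $a_k=\rho p_k^{d-1}(1+O(p_k))$. The matrices $N$ and $N^2$ have a positive $(i,j)$ entry exactly when phase $j$ can be reached from phase $i$, so $N^2\leq cN$. The identity $N_a=N-aNN_a$ then gives $(1-ca)N\leq N_a\leq N$. Inserting these estimates into (\ref{rec}), we find summable $\varepsilon_k\geq0$ such that, for large $k$,
\begin{equation}\label{sand}
e^{-\varepsilon_k}\rho p_k^{d-1}\pi_kN\leq\pi_{k+1}\leq e^{\varepsilon_k}\rho p_k^{d-1}\pi_kN .
\end{equation}
So for large $j$ and all $l$, the vectors $\nu_{j+l}$ and $\nu_jN^l/(\nu_jN^le)$ agree entrywise up to a factor $\exp(\pm2\sum_{k\geq j}\varepsilon_k)$.

Let $-\eta<0$ be the Perron--Frobenius eigenvalue of $T$. Every other eigenvalue has real part at most $-\eta$, and hence modulus greater than $\eta$. By the Jordan form, $\nu_j(\eta N)^l$ is a polynomial in $l$ plus $o(1)$. This polynomial is nonzero, because $\nu_j>0$ and the nonnegative matrix $\eta N$ has spectral radius one. Its leading coefficient is fixed by $\eta N$. Thus $\nu_jN^l/(\nu_jN^le)$ converges to a probability vector fixed by $\eta N$. Letting $j\to\infty$, we see that $\nu_k$ converges to such a vector $\nu$.

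Now (\ref{sand}) gives $p_{k+1}/p_k^d\to\rho/\eta$. Put $z_k=\log p_k+\log(\rho/\eta)/(d-1)$, so that $z_{k+1}-dz_k\to0$. Then $d^{-k}z_k$ has a finite limit $\log q$, and
\[
z_k-d^k\log q=-\sum_{j\geq k}d^{\,k-j-1}(z_{j+1}-dz_j)\to0 .
\]
Since $z_k\to-\infty$, we have $q<1$. We have proved the following theorem.

\begin{The}\label{T1}
For every $d\geq2$ and $\rho\in(0,1)$, equations (\ref{ode}) have exactly one fixed point $\pi\in\Omega$. It is given by $\pi_1=\rho\alpha(-T)^{-1}$ and $\pi_{k+1}=F_k(p_{k+1})$, where $p_{k+1}$ is the unique root of $v=F_k(v)e$ in $[0,p_k]$. There are a number $q\in(0,1)$ and a probability vector $\nu$ with $\nu T=-\eta\nu$ such that
\[
\pi_k=(\eta/\rho)^{\frac1{d-1}}\,q^{d^k}\,(\nu+o(1)),\qquad k\to\infty .
\]
\end{The}

\begin{Rem}\label{rem}
For exponential service times, $\eta=1$ and $q=\rho^{1/(d-1)}$, and we recover the classical formula. The closed form in \cite[Theorem 1]{LL10} is not a fixed point in general. For Poisson arrivals and Erlang service times of order two it gives $\pi_1=(\rho,0)$, so that the throughput $\pi_1T^0$ would be $0$ instead of $\rho$.
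\end{Rem}

\section{Two Important Observations}

In this section, we first show that in heavy traffic short queues become rare and stay rare along every solution. A short queue then receives customers at a rate close to $d$. We next study perturbations of a queue with exactly this arrival rate.

\subsection{Short queues are rare in heavy traffic}

\begin{Lem}\label{L1}
(a) Let $\rho<1$. For each $\varepsilon>0$ there is a $K$ such that every solution eventually satisfies $s_K(t)\leq\varepsilon$. Moreover, for each sufficiently small $\theta>0$,
\[
\|S(t)\|_\theta\leq c\,e^{-t/c}\|S(0)\|_\theta+c,\qquad t\geq0 .
\]
(b) For each $L\geq1$ and $\varepsilon>0$ there is a $\rho_1<1$, depending only on $L$, $\varepsilon$, $d$ and $(\alpha,T)$, such that for $\rho\in(\rho_1,1)$ every solution eventually satisfies $s_L(t)\geq1-\varepsilon$.
\end{Lem}

\begin{proof}
Let $0<\zeta<1$. We condition the tagged queue on the event $Q_0\leq\|S(0)\|/\zeta$, keeping the rates $a_k(t)$ of the given solution. By Markov's inequality this changes the probability of any event by at most $\zeta$. Let $\PP$ and $\E$ refer to the conditioned queue, let $W_t$ be its value of $w$, and put
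\[
Z_\theta(t)=\E e^{\theta W_t},\qquad m_\theta(t)=\E[a_{Q_t}(t)e^{\theta Q_t}]\big/\E e^{\theta Q_t}.
\]
Replacing the weight $e^{\theta Q_t}$ by $e^{\theta W_t}$ changes $m_\theta$ by $O(|\theta|)$. So (\ref{drift}) gives, with some $c_1\geq1$,
\begin{equation}\label{logZ}
(\log Z_\theta)'\leq\theta\Big(m_\theta-1+\frac{\PP(Q_t=0)}{Z_\theta}\Big)+c_1\theta^2,\qquad|\theta|\leq1 .
\end{equation}

(a) Without conditioning, the mean of $a_{Q_t}$ is $\rho\sum_{k\geq0}(s_k^d-s_{k+1}^d)=\rho$. Since $a_k$ decreases in $k$, Chebyshev's correlation inequality gives $m_\theta\leq\E a_{Q_t}\leq\rho+d\zeta$ for $\theta>0$. Take $\zeta\leq(1-\rho)/(2d)$ and $0<\theta\leq(1-\rho)/(4c_1)$. Then (\ref{logZ}) yields $Z_\theta'\leq-\theta(1-\rho)Z_\theta/4+\theta$, so
\begin{equation}\label{Zb}
Z_\theta(t)\leq e^{-\theta(1-\rho)t/4}Z_\theta(0)+\frac4{1-\rho}.
\end{equation}
Hence eventually $s_K(t)\leq\zeta+5e^{-\theta(K-c_0)}/(1-\rho)$, which proves the first claim. If $\|S(0)\|_\theta<\infty$, then (\ref{Zb}) also holds without conditioning. In that case $Z_\theta$ and $1+\|S\|_\theta$ agree up to constant factors, and the second claim follows.

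(b) Take $\zeta=1-\rho$ and $\beta=1/(32c_1)$, and suppose that $d^2\zeta\leq1/16$. We first bound $\Gamma=Z_\beta Z_{-\beta}$, which measures the spread of $W_t$.

Put $\tilde a_k=\psi(\PP(Q_t\geq k),\PP(Q_t\geq k+1))$. Then $|a_k-\tilde a_k|\leq d^2\zeta$, and $\tilde a_k\PP(Q_t=k)$ is the probability that the minimum of $d$ independent copies of $Q_t$ equals $k$. Let $Y=e^{\beta Q_t}$, let $Y'$ be an independent copy, and write $G(Y)=\E|Y-Y'|/(2\E Y)$. As $d\geq2$,
\begin{align*}
m_\beta-d^2\zeta&\leq\frac{\E\min(Y,Y')}{\E Y}=1-G(Y),\\
m_{-\beta}+d^2\zeta&\geq\frac{\E\max(1/Y,1/Y')}{\E(1/Y)}=1+G(1/Y).
\end{align*}
If $y$ is a median of $Y$, then $\E Y-y\leq\E|Y-y|\leq\E|Y-Y'|$. So $G(Y)\leq1/4$ implies $\E Y\leq2y$. In the same way, $G(1/Y)\leq1/4$ implies $\E(1/Y)\leq2/y$. If both hold, then $\Gamma\leq\Gamma_0:=4e^{2c_0}$. Therefore $m_{-\beta}-m_\beta\geq1/8$ whenever $\Gamma>\Gamma_0$.

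Add (\ref{logZ}) for $\theta=\beta$ and $\theta=-\beta$. The terms with $\PP(Q_t=0)$ have a nonpositive sum, because $Z_\beta\geq Z_{-\beta}$. Thus $(\log\Gamma)'\leq-\beta/16$ whenever $\Gamma>\Gamma_0$, and eventually $\Gamma\leq\Gamma_0$. Let $\bar w(t)=\E W_t$. By the inequalities of Markov and Jensen, eventually
\begin{equation}\label{low}
\PP(Q_t<L)\leq e^{\beta(L+c_0)}Z_{-\beta}(t)\leq\Gamma_0\,e^{\beta(L+c_0-\bar w(t))}.
\end{equation}

It remains to show that $\bar w$ becomes large. Choose $w_0>0$ with $\Gamma_0e^{\beta(L+c_0+1-w_0)}\leq\varepsilon/2$. Since $\E\tilde a_{Q_t}=1$,
\[
\bar w'(t)=\E a_{Q_t}-1+\PP(Q_t=0)\geq\PP(Q_t=0)-d^2\zeta .
\]
Suppose that $\bar w(t)\leq w_0$. Then $Q_t\leq2w_0+c_0$ with probability at least $1/2$. Construct the arrivals by thinning a Poisson process of rate $d$. With a probability bounded away from zero, this process has no point in $[t,t+1]$ and all those customers leave by time $t+1/2$. So $\int_t^{t+1}\PP(Q_u=0)\,du\geq\kappa$, where $\kappa>0$ depends only on $w_0$, $d$ and $(\alpha,T)$.

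Now require also $d^2\zeta\leq\kappa/2$ and $\zeta\leq\varepsilon/2$; this defines $\rho_1$. Then $\bar w(t+1)\geq\bar w(t)+\kappa/2$ whenever $\bar w(t)\leq w_0$, and $\bar w'\geq-1/16$ always. Hence eventually $\bar w(t)\geq w_0-1$. By (\ref{low}), eventually $1-s_L(t)\leq\varepsilon/2+\zeta\leq\varepsilon$.
\end{proof}

The fixed point is a constant solution, so these bounds hold for $p_K$ and $p_L$ too.

\subsection{An overloaded queue absorbs part of a perturbation}

Consider the $M/PH/1$ queue with arrival rate $d$. The difference $V$ of its tail vectors for two initial states satisfies $V'=VA^0$, where
\begin{align*}
(VA^0)_1&=-d(V_1e)\alpha+V_1T+V_2T^0\alpha,\\
(VA^0)_k&=d(V_{k-1}-V_k)+V_kT+V_{k+1}T^0\alpha,\qquad k\geq2 .
\end{align*}
Let $\one_{k,j}$ be the unit sequence at level $k$ and phase $j$, and let $b=(\alpha,0,0,\ldots)$.

\begin{Lem}\label{L2}
The number $B=\sup_{j,\,t\geq0}\|\one_{1,j}e^{tA^0}\|$ is finite. As $t\to\infty$, the first level of each $\one_{1,j}e^{tA^0}$ tends to zero, and
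\[
\|be^{tA^0}\|\to1-1/d .
\]
\end{Lem}

\begin{proof}
Let $V(t)=\one_{1,j}e^{tA^0}$. This is the difference between the queue started with one customer in phase $j$ and the queue started empty. Since $d\geq2$, formula (\ref{drift}) with a small negative $\theta$ shows that $\PP(Q_t\leq1)$ decays exponentially for both queues. The first level of either queue satisfies
\[
S_1'=S_1(T+T^0\alpha)+\big(d(1-s_1)-x_1T^0\big)\alpha,
\]
and the last term is $O(\PP(Q_t\leq1))$. By variation of constants, $S_1(t)$ converges exponentially fast to the stationary vector of the irreducible generator $T+T^0\alpha$. Hence $V_1(t)\to0$ exponentially fast.

Put $V_k=0$ for $k\leq0$. Let $\mathcal G$ be the generator on $\mathbb Z\times\{1,\ldots,m\}$ obtained by using the second formula for $A^0$ at every level. Then $V'=V\mathcal G+\Xi$, where
\[
\Xi_0=-V_1T^0\alpha,\qquad \Xi_1=dV_1-d(V_1e)\alpha,
\]
and the other levels of $\Xi$ vanish. So $\|\Xi\|$ is integrable in time. Since $e^{t\mathcal G}$ is stochastic,
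\begin{equation}\label{free}
\|V(t)-V(u)e^{(t-u)\mathcal G}\|\leq\int_u^\infty\|\Xi(v)\|\,dv,\qquad t\geq u .
\end{equation}
Taking $u=0$ gives $B<\infty$.

The level of the chain generated by $\mathcal G$ moves as a Poisson process of rate $d$ minus an independent count of service completions. Start two copies in any two states. Run their service processes independently until the phases agree, and together afterwards. The difference of the two counts is then constant after an almost surely finite time. The total variation distance between a Poisson law with mean $dt$ and any fixed shift of it tends to zero. Conditioning on the service processes and using dominated convergence, we see that the laws of the two copies merge in total variation.

Consequently, for each summable sequence $X$, the norm $\|Xe^{t\mathcal G}\|$ tends to $|\sum_kX_ke|$. By linearity, (\ref{free}) also holds for $V(t)=be^{tA^0}$. Letting first $t$ and then $u$ tend to infinity in (\ref{free}), it remains to show for this $V$ that $\sum_kV_k(t)e\to1-1/d$.

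The mean workloads of the two queues differ by $V_1r+\sum_{k\geq2}V_ke$. This difference is $1$ at time zero, and its derivative is the difference of the probabilities of being empty. The queue started empty waits for a time of mean $1/d$ and then behaves like the other queue. Its expected total idle time, which is finite, is therefore larger by $1/d$. So the workload difference tends to $1-1/d$. As $V_1\to0$, the proof is complete.
\end{proof}

\section{Exponential Convergence}

In this section, we prove the main result. We first write the distance to the fixed point as the solution of a linear system.

The Jacobian $\mathcal A(S)$ of $f$, acting on row vectors, is block tridiagonal with blocks
\begin{align*}
\mathcal A_{1,1}&=T-\rho d\,s_1^{d-1}e\alpha,\\
\mathcal A_{k,k+1}&=a_kI+\rho\,\partial_1\psi(s_k,s_{k+1})\,ex_k,&&k\geq1,\\
\mathcal A_{k,k}&=T-a_{k-1}I+\rho\,\partial_2\psi(s_{k-1},s_k)\,ex_{k-1},&&k\geq2,\\
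\mathcal A_{k,k-1}&=T^0\alpha,&&k\geq2 .
\end{align*}
Setting $\rho=1$, $s_k=1$ and $x_k=0$ gives $A^0$. For a solution $S(t)$, the difference $U=S-\pi$ satisfies
\[
U'=UA(t),\qquad A(t)=\int_0^1\mathcal A(\pi+vU(t))\,dv .
\]
Let $\Phi(t,u)$, $t\leq u$, be the propagator of this system. The blocks are uniformly bounded, so
\begin{equation}\label{lip}
\|V\Phi(t,u)\|_\theta\leq e^{c_2(u-t)}\|V\|_\theta,\qquad0\leq\theta\leq1 .
\end{equation}
The same bound holds for $e^{(u-t)A^0}$, and $f$ is Lipschitz on $\Omega$ in each of these norms.

Differentiating $(u-v)\psi(u,v)=u^d-v^d$ in each variable shows that, for $k\geq2$,
\[
\mathcal A_{k,k+1}e=\rho d\,s_k^{d-1}e,\qquad\mathcal A_{k,k}e=-T^0-\rho d\,s_k^{d-1}e .
\]
Thus every row of $A(t)$ at a level $k\geq2$ has sum zero and nonnegative off-diagonal entries. These rows define a time-inhomogeneous Markov chain. It makes the service jumps of a busy queue, given by $T$ and $T^0\alpha$. It also makes \emph{extra jumps}, within level $k$ or to level $k+1$, at a total rate of at most $d\max(s_{k-1}(t),p_{k-1})$. We kill the chain when it enters level one, and denote its transition matrix by $\Psi(t,u)$. The entrance law is always $b$. So if $V_1=0$, variation of constants gives
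\begin{equation}\label{first}
V\Phi(t,u)=V\Psi(t,u)+\int_t^u\big[(V\Psi(t,v))_2T^0\big]\,b\Phi(v,u)\,dv .
\end{equation}

The following lemma shows that the chain reaches level one quickly.

\begin{Lem}\label{L3}
Let $\rho<1$ and let $\theta>0$ be sufficiently small. There is a $\delta_0>0$ such that eventually, for all $u\geq t$ and all $V$ with $V_1=0$,
\[
\|V\Psi(t,u)\|_\theta\leq c\,e^{-2\delta_0(u-t)}\|V\|_\theta .
\]
\end{Lem}

\begin{proof}
Let $h=e^{\theta w}$ on the levels $k\geq2$. By (\ref{drift}), the service jumps give $h$ a drift of at most $-3\theta h/4$, since killing only lowers the drift. The extra jumps add at most $de^{c_0}\max(s_{k-1},p_{k-1})h$. By Lemma \ref{L1}(a), this is eventually at most $\theta h/4$ outside a fixed finite set. So eventually the drift is at most $-\theta h/2+c$ everywhere, and there are constants $u_0,c'>0$ with
\[
\Psi(t,t+u_0)h\leq h/4+c' .
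\]
From the finite set $\{h\leq4c'\}$, the chain is killed within time $u_0$ with probability at least some $\kappa>0$. Indeed, it suffices that enough services are completed and that no extra jump occurs, and the rate of extra jumps is at most $d$.

Put $H=h+2c'/\kappa$. Then $\Psi(t,t+u_0)H$ is at most $h/4+2c'/\kappa-c'$ on $\{h\leq4c'\}$, and at most $h/2+2c'/\kappa$ elsewhere. Both bounds are at most $\vartheta H$ for a constant $\vartheta<1$. Since $H$ and $e^{\theta k}$ agree up to constant factors, iteration proves the lemma.
\end{proof}

We now combine the three lemmas.

\begin{Pro}\label{P1}
There is a $\rho_0<1$, depending only on $d$ and $(\alpha,T)$, with the following property. For $\rho\in(\rho_0,1)$ and sufficiently small $\theta>0$, there is a $\delta>0$ such that eventually, for all $u\geq t$ and all $V$,
\[
\|V\Phi(t,u)\|_\theta\leq c\,e^{-\delta(u-t)}\|V\|_\theta,\qquad\|V\Phi(t,u)\|\leq c\|V\| .
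\]
\end{Pro}

\begin{proof}
\emph{Step one: the choice of $\rho_0$.} Put $\sigma=1-1/(2d)$. Choose $\varepsilon_1>0$ so small that
\[
\Lambda=\begin{pmatrix}\sigma&\varepsilon_1\\B+1&\varepsilon_1\end{pmatrix}
\]
has spectral radius less than one. By Lemma \ref{L2}, there is an $R$ such that $\|be^{RA^0}\|<\sigma$ and $|(\one_{1,j}e^{RA^0})_1|<\varepsilon_1$ for all $j$. For $V=\one_{1,j}$ we have
\[
V\Phi(t,t+R)-Ve^{RA^0}=\int_0^RVe^{vA^0}\big(A(t+v)-A^0\big)\Phi(t+v,t+R)\,dv .
\]
By (\ref{lip}) with $\theta=1$, the part of $Ve^{vA^0}$ above level $L$ has norm at most $e^{c_2R-L}$. Suppose that $s_{L+1},p_{L+1}\geq1-\varepsilon$ throughout $[t,t+R]$. Then the rows of $A-A^0$ up to level $L$ have norm $O(\varepsilon+1-\rho)$. So the integral has norm $O(e^{-L}+\varepsilon+1-\rho)$, with a constant that depends only on $R$, $d$ and $(\alpha,T)$.

Choose $L$ large and $\varepsilon$ small, and then choose $\rho_0$ close to one by Lemma \ref{L1}(b). For $\rho\in(\rho_0,1)$ we obtain, eventually and for all $j$,
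\begin{equation}\label{three}
\begin{gathered}
\|b\Phi(t,t+R)\|\leq\sigma,\qquad\|\one_{1,j}\Phi(t,t+R)\|\leq B+1,\\
|(\one_{1,j}\Phi(t,t+R))_1|\leq\varepsilon_1 .
\end{gathered}
\end{equation}
The last bound also holds with $b$ in place of $\one_{1,j}$.

\emph{Step two: perturbations above level one.} Fix $\rho\in(\rho_0,1)$ and a small $\theta>0$. Let (\ref{three}) and Lemma \ref{L3} hold for $t\geq t_0$. Put $\delta=\omega\delta_0$, where $\omega\in(0,1)$ will be chosen below. For a fixed $u\geq t_0$, define the finite numbers
\begin{align*}
M&=\sup_{t_0\leq t\leq u}e^{\delta(u-t)}\|b\Phi(t,u)\|_\theta,\\
M'&=\max_j\sup_{t_0\leq t\leq u}e^{\delta(u-t)}\|\one_{1,j}\Phi(t,u)\|_\theta .
\end{align*}
For $V=\one_{k,j}$ with $k\geq2$, the bracket in (\ref{first}) is the density of the killing time $\tau$. Lemma \ref{L3} gives $\E e^{\delta_0(\tau-t)}\leq ce^{\theta k}$. Since $y^\omega\leq1+\omega y$ for $y\geq0$, it follows that $\E e^{\delta(\tau-t)}\leq1+c\omega e^{\theta k}$. By (\ref{first}) and the triangle inequality, every $V$ with $V_1=0$ satisfies
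\begin{equation}\label{upper}
e^{\delta(u-t)}\|V\Phi(t,u)\|_\theta\leq c\|V\|_\theta+M\big(\|V\|+c\omega\|V\|_\theta\big)
\end{equation}
for $t_0\leq t\leq u$. Here $c$ does not depend on $\omega$ or $u$.

\emph{Step three: perturbations at level one.} For $t\leq u-R$, write $\Phi(t,u)=\Phi(t,t+R)\Phi(t+R,u)$. Split $b\Phi(t,t+R)$ and $\one_{1,j}\Phi(t,t+R)$ into their first level and the rest. To the first level apply the definition of $M'$. To the rest apply (\ref{upper}), bounding its norm by (\ref{three}) and its weighted norm by (\ref{lip}). For $t>u-R$, use (\ref{lip}) directly. This gives
\[
\binom{M}{M'}\leq c\binom11+e^{\omega\delta_0R}\begin{pmatrix}\sigma+c\omega&\varepsilon_1\\B+1+c\omega&\varepsilon_1\end{pmatrix}\binom{M}{M'} .
\]
As $\omega\to0$, the nonnegative matrix multiplying $(M,M')$ tends to $\Lambda$. Fix $\omega$ so that its spectral radius is less than one. Then $M$ and $M'$ are bounded by a constant that does not depend on $u$ or on the solution. Together with (\ref{upper}), this proves the first estimate. The second follows because $\|\one_{1,j}\Phi(t,u)\|\leq M'$, while (\ref{first}) gives $\|\one_{k,j}\Phi(t,u)\|\leq1+M$ for $k\geq2$.
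\end{proof}

\begin{The}\label{T2}
For every $d\geq2$ and every irreducible PH representation $(\alpha,T)$ there is a $\rho_0<1$ such that the following hold for all $\rho\in(\rho_0,1)$.

(a) For every $S(0)\in\Omega$, $\|S(t)-\pi\|\to0$ as $t\to\infty$.

(b) For every sufficiently small $\theta>0$ there are $c,\delta>0$ such that
\[
\|S(t)-\pi\|_\theta\leq c\,e^{-\delta t}\|S(0)-\pi\|_\theta
\]
for all $t\geq0$ and all $S(0)\in\Omega$ with $\|S(0)\|_\theta<\infty$.
\end{The}

\begin{proof}
(a) We have $U(t)=U(t_0)\Phi(t_0,t)$. By Proposition \ref{P1}, the norms $\|\one_{k,j}\Phi(t_0,t)\|$ are uniformly bounded, and each tends to zero. Dominated convergence gives $\|U(t)\|\to0$.

(b) By Lemma \ref{L1}(a), there is a $c_*$ with
\[
\|U(t)\|_\theta\leq c_*e^{-t/c_*}\|U(0)\|_\theta+c_* .
\]
If $\|U(0)\|_\theta>4c_*$, the right side is at most $\|U(0)\|_\theta/2$ after a fixed time. If $\|U(0)\|_\theta\leq4c_*$, then $\|S(0)\|\leq\|\pi\|+4c_*$, so one $t_0$ serves for all these solutions. For them, (\ref{lip}) and Proposition \ref{P1} give
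\[
\|U(t)\|_\theta\leq c\,e^{c_2t_0-\delta(t-t_0)}\|U(0)\|_\theta,\qquad t\geq t_0 .
\]
Hence there is a $t_*>0$ such that every solution satisfies
\begin{equation}\label{half}
\|S(t_*)-\pi\|_\theta\leq\tfrac12\|S(0)-\pi\|_\theta .
\end{equation}
Iterating (\ref{half}), and using (\ref{lip}) between multiples of $t_*$, proves (b).
\end{proof}

\section{The Stationary System with $n$ Servers}

In this section, we transfer Theorem \ref{T2} to the finite system. Its state consists of the MAP phase $i$ and of the lengths and phases of the $n$ queues. Let $S^n\in\Omega$ be its sequence of empirical fractions.

We average the MAP by the usual Poisson equation. Since $\gamma(\rho e-De)=0$, there is a column vector $\xi\geq0$ with $(C+D)\xi=\rho e-De$. Let $X$ be a function of the queues. A jump from $(i,X)$ to $(i',X')$ changes $\xi_iX$ by $(\xi_{i'}-\xi_i)X+\xi_{i'}(X'-X)$. Thus the drift of $\xi_iX/n$ is
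\begin{equation}\label{corr}
\big(\rho-(De)_i\big)X+O\Big(\frac1n\sum_{\text{jumps}}\text{rate}\cdot|X'-X|\Big).
\end{equation}

\begin{Lem}\label{L4}
For every $\rho<1$ and every $n$, the system has a unique stationary distribution. Under it, $\E s^n_k\leq ce^{-\beta k}$, where $c,\beta>0$ do not depend on $n$.
\end{Lem}

\begin{proof}
Let $Z$ be the average of $e^{\beta w}$ over the servers. The queue that a customer joins is no longer than the first queue sampled, so its value of $e^{\beta w}$ has mean at most $e^{2c_0\beta}Z$. As in (\ref{drift}), the drift of $Z$ is therefore at most
\[
\big(\beta((De)_i-1)+c\beta^2\big)Z+\beta .
\]
For $X=Z$, the sum in (\ref{corr}) is at most $c\beta Z$. So for a small $\beta$, independent of $n$, the drift of $(1+\beta\xi_i/n)Z$ is at most $-\beta(1-\rho)Z/2+\beta$.

The function $Z$ has finite sublevel sets, the jump rates are bounded, and the empty system in a given MAP phase can be reached from every state. Foster's criterion and the accompanying moment bound \cite{MT} give a unique stationary distribution with $\E Z\leq2/(1-\rho)$. Finally, $s^n_k\leq e^{-\beta(k-c_0)}Z$.
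\end{proof}

Let $\mu_\pi$ be the law of one queue whose tail vectors are given by $\pi$.

\begin{The}\label{T3}
Let $\rho\in(\rho_0,1)$, with $\rho_0$ as in Theorem \ref{T2}, and let $(C,D)$ be any irreducible MAP with $\gamma De=\rho$. For sufficiently small $\theta>0$, the stationary system satisfies
\[
\E\|S^n-\pi\|_\theta^2\leq\frac cn,\qquad\|\E S^n-\pi\|_\theta\leq\frac cn .
\]
For each fixed $\ell$, the joint law of $\ell$ queues is within $O(1/n)$ of $\mu_\pi^{\otimes\ell}$ in total variation. The expected sojourn time is $\rho^{-1}\sum_{k\geq1}p_k+O(1/n)$.
\end{The}

\begin{proof}
Take $\theta<\beta/2$ small enough for Theorem \ref{T2}, and run the system in stationarity. The drift of $S^n_k$ is $f_k(S^n)+((De)_i-\rho)g_k(S^n)$. The function $g_k$ is Lipschitz, uniformly in $k$, and depends only on levels $k-1$ and $k$. These levels make jumps of size $O(1/n)$ at a total rate of at most $cn\,s^n_{k-2}$, where $s^n_{-1}=1$. By (\ref{corr}), the process
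\begin{equation}\label{pert}
S^n_k+\xi_i\,g_k(S^n)/n
\end{equation}
has drift $f_k(S^n)+\mathcal R_k$, with $|\mathcal R_k|\leq c\,s^n_{k-2}/n$. Since also $|g_k(S^n)|\leq d\,s^n_{k-1}$, the predictable quadratic variation of its martingale part grows at a rate of at most $c\,s^n_{k-2}/n$. Hence
\[
S^n(t)=S^n(0)+\int_0^tf(S^n(u))\,du+\mathcal E(t),\qquad
\E|\mathcal E_k(t)|^2\leq\frac{c(1+t)^2}{n}\,\E s^n_{k-2}.
\]
Minkowski's inequality and Lemma \ref{L4} give $\E\|\mathcal E(t)\|_\theta^2\leq c(1+t)^2/n$, and also $\E\|S^n\|_\theta^2<\infty$.

Let $S(t)$ solve (\ref{ode}) with $S(0)=S^n(0)$. As $f$ is Lipschitz, Gronwall's inequality gives $\E\|S^n(t_*)-S(t_*)\|_\theta^2\leq c/n$. By stationarity and (\ref{half}),
\[
\big(\E\|S^n-\pi\|_\theta^2\big)^{1/2}\leq\frac c{\sqrt n}+\frac12\big(\E\|S^n-\pi\|_\theta^2\big)^{1/2}.
\]
This proves the first estimate.

The process (\ref{pert}) is bounded, so its stationary mean drift is zero. Thus $\|\E f(S^n)\|_\theta\leq c/n$. Each $f_k$ depends on at most three neighbouring levels and has uniformly bounded second derivatives on $\Omega$, so
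\[
\|f(S)-(S-\pi)\mathcal A(\pi)\|_\theta\leq c\|S-\pi\|_\theta^2 .
\]
Therefore $V=\E S^n-\pi$ satisfies $\|V\mathcal A(\pi)\|_\theta\leq c/n$. Proposition \ref{P1}, applied to the constant solution $\pi$, shows that $e^{t\mathcal A(\pi)}$ decays exponentially in the weighted norm. Hence $V=-\int_0^\infty V\mathcal A(\pi)e^{t\mathcal A(\pi)}\,dt$, and $\|V\|_\theta\leq c/n$. The statement on the sojourn time follows from Little's law.

Let $\mu^n$ be the empirical law of the queues. The difference $\Delta=\mu^n-\mu_\pi$ is a linear function of $S^n-\pi$, and its $\ell^1$ norm is at most $\min(2,3\|S^n-\pi\|)$. The stationary distribution is unique and hence exchangeable. Comparing sampling with and without replacement, we see that the law of $\ell$ queues is within $\ell^2/n$ of $\E(\mu_\pi+\Delta)^{\otimes\ell}$. Expand this product. The terms with one factor $\Delta$ are $O(1/n)$ by the second estimate, and those with two or more are $O(1/n)$ by the first.
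\end{proof}

\section{Concluding remarks}

For every PH distribution, every $d\geq2$ and all loads close enough to one, Theorems \ref{T1} and \ref{T3} show that the stationary length $Q^n$ of a queue satisfies
\[
\lim_{n\to\infty}\PP(Q^n\geq k)=p_k\sim(\eta/\rho)^{\frac1{d-1}}q^{d^k},\qquad k\to\infty,
\]
with no independence hypothesis. The service distribution enters through $\eta$ and $q$. Under the scaling $(nC,nD)$, the MAP enters only through its mean rate.

The threshold $\rho_0$ is not explicit, and we have not shown that it is uniform in $d$ or in the service distribution. The constants in Theorems \ref{T2} and \ref{T3} depend on $\rho$, and these two theorems make no claim for $\rho\leq\rho_0$. It would be interesting to estimate $\rho_0$ for Erlang distributions, and to extend the argument to service times that are not of phase type.

\end{document}
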